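\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\out}{\varnothing}

\title{Auctions That Lose No Welfare to Aftermarkets\\ under Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babaioff, Immorlica, Li and Lucier studied multi-unit auctions that are followed by an arbitrary voluntary and unsubsidized aftermarket. They showed that every equilibrium retains a $1-1/e$ fraction of the optimal welfare under the discriminatory auction, and half of it under a uniform-price auction with a reserve computed from the prior. We raise the guarantee to $1$ in their setting of independent valuations with non-increasing marginal values. Our auction uses one hidden sample from each bidder's distribution. It never pays a bidder and staying out is free, although losing bidders may be charged. A second auction, for a seller who knows the distributions, has the same guarantee and charges only for units won, at a price between zero and the bid. It applies when there are two bidders, or when marginal values satisfy a reverse hazard rate ordering, which covers all single-item, unit-demand and flat-demand priors. We also show that information about individual bidders is what makes the improvement possible. For every fixed finite auction among $n$ bidders in which entry never increases a rival's allocation, some instance and aftermarket have an equilibrium with at most a $1-1/e+O(1/n)$ fraction of the optimal welfare.
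\end{abstract}

\section{Introduction}

The winner of an auction is often free to sell what she has won. Bidders who foresee this may buy goods for which they have no use, or hold back in the hope of buying them later. An efficiency guarantee proved for an auction on its own can therefore fail in the market where the auction is actually run.

\citet{BILL} showed that several standard guarantees survive, whatever form the later trading takes. These guarantees still allow more than a third of the welfare to be lost. We ask whether a seller who cannot control resale must accept such a loss, and what she needs to know in order to avoid it.

\paragraph{A Model of Aftermarkets.}
We use the model of \citet{BILL}, which was motivated by sales of emission allowances. A seller auctions $m$ identical units to $n$ bidders, whose valuations are private and independent and have non-increasing marginal values. Arbitrary information may then be released, after which the bidders meet in a \emph{trade mechanism}. This is any mechanism that runs no deficit and in which each participant can protect the value of her holdings. The two stages form the \emph{combined market}. For us an \emph{auction} never pays a bidder and lets each bidder stay out for free.

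The main theorem of \citet{BILL} says that the combined market inherits the smoothness of the auction. It gives the discriminatory auction a $1-1/e$ fraction of the optimal welfare in every Bayes-Nash equilibrium. They also obtain a fraction $1/2$ from posted prices or reserves that are based on the expected optimal welfare. We know of no better guarantee for auctions in this model.

\paragraph{A Barrier at $1-1/e$.}
The bound for the discriminatory auction turns out to be exact. Moreover, within a broad class of auctions, changing the format does not help when there are many bidders.

\medskip\noindent
\textbf{Theorem} (informal). Fix an auction with finitely many actions in which entry by one bidder never increases another's expected allocation. There are deterministic valuations and a trade mechanism for which some perfect Bayesian equilibrium has at most a $1-1/e+O(1/n)$ fraction of the optimal welfare. This holds even if the auction is tailored to the optimal welfare.

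\paragraph{Full Efficiency from One Sample.}
Our main result is that a single observation per bidder removes the whole loss.

\medskip\noindent
\textbf{Theorem} (informal). Suppose that valuations are independent and that the seller privately holds one independent sample from each bidder's distribution. There is a sealed-bid multi-unit auction such that, for every trade mechanism, the combined market has a Bayes-Nash equilibrium and \emph{all} of its Bayes-Nash equilibria are fully efficient.
\medskip

The auction awards the units to the highest marginal bids, as the usual formats do. Its payments satisfy an accounting identity. At every bid profile, the seller's revenue and the utilities that the bidders could each expect from unilaterally switching to truthful bidding add up to the expected optimal welfare. Bids that worsen the other bidders' prospects thus raise revenue by exactly the same amount.

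\paragraph{Charging Only the Winners.}
The one-sample auction may charge a bidder who loses, and may charge more than she bids. It is harder to satisfy the identity with the kind of payments that bidders are used to. We do so under a condition on the prior.

\medskip\noindent
\textbf{Theorem} (informal). Suppose that the seller knows the independent distributions. Suppose also that there are two bidders, or that all but at most one bidder have successive marginal values that are ordered by reverse hazard rate. Then the same guarantee is attained by an auction that charges only for units won, at a price between zero and the corresponding bid.
\medskip

The condition is vacuous for a single item. It holds whenever a bidder has a private per-unit value up to a private capacity, and for linear demand with a Gaussian or uniform intercept. The bidders need not be symmetric.

Like the pricing results of \citet{BILL}, and unlike their results for the discriminatory auction, our guarantees do not cover correlated valuations or bidders who learn about their rivals before the auction.

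\subsection{Additional Related Work}

\paragraph{Guaranteed Utilities.}
The closest work outside the aftermarket literature is by \citet{Saf} and \citet{CLRT}, who refine the expected externality mechanism of \citet{AGV}. In their mechanisms agents compensate one another for pairwise externalities. A truthful agent then secures her ex ante efficient payoff against any reports, so every equilibrium is efficient. We take two ideas from this work: guarantees that add up to the first best, and accounting for externalities one report at a time.

Their transfers sum to zero, so their mechanisms are not auctions in our sense. Even after the transfers are shifted to make a zero bid free, losing bidders can receive money (see Section~\ref{sec:comb}). Our contribution is to obtain full efficiency with non-negative payments and free exit, and, in Theorem~\ref{thm:winner}, with prices bounded by the winning bids as well.

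\paragraph{Auctions with Resale.}
Truthful bidding remains an equilibrium of the Vickrey auction under individually rational resale \citep{AC,CS}. However, resale also creates inefficient speculative equilibria \citep{GT} and collusive ones \citep{GTZ}. \citet{HK} analyze first-price auctions followed by monopoly resale. Our positive results concern every equilibrium under every trade mechanism.

\paragraph{Price of Anarchy.}
Smoothness was developed by \citet{Rou} and \citet{ST}, and was applied to multi-unit auctions by \citet{KMST}. Without resale one can do better than smoothness under independent values. The single-item first-price auction guarantees exactly $1-1/e^2$ \citep{JL}, and \citet{HSV} give bounds approaching $1$ for unit-demand bidders and large supply under a density condition. Example~\ref{ex:tight} shows that, with an aftermarket, the worst case over priors is $1-1/e$ for every supply.

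\section{Preliminaries}

\subsection{The Allocation Problem}

There are $m$ identical units and $n$ bidders. The valuation of bidder $i$ is a vector of marginal values $v_{i1}\ge\dots\ge v_{im}\ge0$, and $v_i(x)=\sum_{k\le x}v_{ik}$ is her value for $x$ units. Utilities are quasilinear and bidders are risk neutral. Valuations are drawn from $F=\times_iF_i$, with $\E[v_i(m)]<\infty$. The marginal values of a single bidder may be correlated in any way. We write $W(v)$ for the largest welfare of a feasible allocation, and $\opt=\E[W(v)]$.

\subsection{Mechanisms}

\paragraph{Auctions.}
A mechanism maps an action profile $a$ to a possibly random allocation and payments. Let $x_i(a)$ and $p_i(a)$ be the expected quantity and expected payment of bidder $i$.

\begin{definition}
A mechanism is an \emph{auction} if all payments are non-negative and each bidder $i$ has an \emph{exit action} $\out$ with $x_i(\out,a_{-i})=p_i(\out,a_{-i})=0$ for all $a_{-i}$. It is \emph{entry-monotone} if $x_j(a)\le x_j(\out,a_{-i})$ for all $a$ and all $j\ne i$.
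\end{definition}

In our constructions a bid $b_i$ is any valuation, and units are assigned by the \emph{greedy rule}. This rule ranks the pairs $(i,k)$ with $b_{ik}>0$ by decreasing $b_{ik}$, breaking ties in favor of smaller $i$ and then smaller $k$. The first $m$ pairs, or all of them if there are fewer, \emph{win} one unit each. Put $w_i(b)=b_i(x_i(b))$, so that $\sum_iw_i(b)=W(b)$. Replacing $b_i$ by $0$ deletes her pairs and leaves the order of the others unchanged. The rule is therefore entry-monotone, and
\begin{equation}\label{eq:mono}
w_j(b)\le w_j(0,b_{-i})\qquad\text{for all }j\ne i.
\end{equation}

For a function $f$ of the bids, we write $(\E_if)(b)=\E_{v_i\sim F_i}[f(v_i,b_{-i})]$.

\paragraph{Secondary Markets.}
A secondary market starts from the auction's allocation $x$. It collects an action from each bidder and determines a final feasible allocation and further payments.

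\begin{definition}[\citealp{BILL}]
A secondary market is a \emph{trade mechanism} if its expected payments sum to at least zero at every action profile, and if for each $i$, $v_i$ and $x$, bidder $i$ has a \emph{safe action}. This is an action that gives her expected utility at least $v_i(x_i)$ in the secondary market, whatever the others do.
\end{definition}

\subsection{The Combined Market}

Each bidder learns her valuation and acts in the auction $\mech^1$. She then observes the allocation, her own payment, and a signal produced by a protocol $\Gamma$. The signal may depend on all valuations and on everything that happened in the auction. Finally she acts in a trade mechanism $\mech^2$. Her payoff is her value for her final holding minus her payments in both stages.

Our positive results hold for all Bayes-Nash equilibria (BNE) of this game, and so for all perfect Bayesian equilibria (PBE). As usual, bidders randomize independently, all maps (including the choice of safe actions) are measurable, and equilibrium payments are integrable.

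\begin{definition}
A mechanism $\mech^1$ is \emph{aftermarket-proof} for $F$ if the following hold for every signaling protocol and every trade mechanism.
\begin{enumerate}
\item In every BNE of the combined market, the final allocation is efficient with probability one.
\item Bidding truthfully and then taking a safe action is a BNE of the combined market.
\end{enumerate}
\end{definition}

\section{Welfare Loss without Information on Bidders}\label{sec:loss}

In this section one bidder $c$, the \emph{consumer}, has value $1$ for every unit. The others are \emph{speculators}, who have value $0$. Call this instance $I_c$. Its optimal welfare is $m$ for every $c$.

The secondary market is the following \emph{contract market}. A contract is a pair $(\alpha,\beta)$ with $0\le\alpha\le\beta$. Each speculator $j$ names a contract or declines, and the consumer does the same separately for each $j$. If they name the same contract, all of $j$'s units pass to the consumer, who pays $\beta$ per unit, while $j$ receives $\alpha$ per unit. Declining is safe and there is no deficit, so this is a trade mechanism. The signals make all auction actions public.

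After any auction history, and for any list of contracts with $\beta\le1$, it is an equilibrium of the contract market for everyone to name those contracts. Indeed, a deviation can only cancel trades from which the deviator weakly gains. Since valuations are deterministic, we can specify a PBE by choosing such contracts after each history and checking incentives in the auction.

\begin{example}\label{ex:tight}
Consider the discriminatory auction, in which winners under the greedy rule pay their bids, with one speculator. The consumer bids $0$. The speculator bids the same amount $z$ on all units, where $z$ has distribution function $1/(e(1-z))$ on $[0,1-1/e]$.\footnote{This is the familiar extremal distribution for first-price smoothness; see, for example, \citet{CKST}.} If the consumer bid $0$, resale takes place at the speculator's average cost per unit, capped at $1$. Otherwise it takes place at price $1$.

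The speculator earns zero and cannot earn more. The consumer earns
\[
m\int_0^{1-1/e}\frac{1-z}{e(1-z)^2}\dd z=\frac me .
\]
If she enters, she gains nothing from resale. A marginal bid $z\in(0,1)$ wins with probability at most $1/(e(1-z))$, so each of her marginal bids earns at most $1/e$. Hence this is a PBE. Nothing is sold when $z=0$, so the welfare is exactly $(1-1/e)m$.
\end{example}

Thus Corollary~1 of \citet{BILL} is tight. The next theorem shows that the obstacle is not specific to pay-as-bid pricing.

\begin{theorem}\label{thm:barrier}
Let $n\ge3$ and $m\ge1$, and fix an entry-monotone auction with finite action sets. For some $c$, the combined market formed by this auction and the contract market has a PBE on $I_c$ with expected welfare at most
\[
\Bigl(1-\bigl(1-\tfrac1{n-1}\bigr)^n\Bigr)m=\Bigl(1-\frac1e+O\bigl(\tfrac1n\bigr)\Bigr)\opt .
\]
\end{theorem}

The proof is in Appendix~\ref{app:barrier}. Finiteness is used only to ensure that one auxiliary game has an equilibrium.

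\paragraph{Discussion.}
The theorem covers discriminatory, uniform-price, Vickrey and all-pay auctions on any finite bid grid, with or without reserves, provided that bidders may stay out. The instances $I_c$ differ only in the names of the bidders. Knowing $\opt$, or even the whole prior up to relabeling, therefore does not help. The equilibrium relies on coordination in the secondary market, and we do not claim that it survives refinements beyond PBE.

\section{Full Efficiency via Neutral Payments}\label{sec:neutral}

Consider the greedy rule with expected payments $p$. We always require $|p_i(b)|\le C+b_i(m)$ for some constant $C$, so that the expectations below exist. Define
\[
U_i(b_{-i})=\E_i[w_i-p_i](b).
\]
This is the ex ante utility that bidder $i$ obtains in the auction by bidding truthfully against $b_{-i}$.

\begin{definition}
The payment rule $p$ is \emph{neutral} for $F$ if $p_i(0,b_{-i})=0$ for all $i$ and $b_{-i}$, and
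\begin{equation}\label{eq:neutral}
\sum_ip_i(b)+\sum_iU_i(b_{-i})=\opt\qquad\text{for every bid profile }b.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:neutral}
If $p$ is neutral for the product distribution $F$, then the greedy rule with payments $p$ is aftermarket-proof for $F$. Against truthful opponents, every bid has the same expected payment as in the Vickrey auction.
\end{proposition}

The efficiency claim uses the deviation of \citet{BILL}, in which a bidder changes her bid and then plays safe. The proof is in Appendix~\ref{app:neutral}. Our remaining task is to find neutral payments that an auction can charge.

\subsection{The One-Sample Auction}

The seller holds a profile $\hat v\sim F$ that is independent of the valuations and is hidden until the bids are in. For $0\le i\le n$ and $1\le j\le n$, define the profile $h^{ij}$ by
\[
h^{ij}_\ell=\begin{cases}b_\ell&\text{if }\ell\le i\text{ and }\ell\ne j,\\ \hat v_\ell&\text{otherwise.}\end{cases}
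\]
The \emph{one-sample auction} allocates greedily according to the bids $b$ and charges bidder $i$
\begin{equation}\label{eq:sample}
P_i=\sum_{j\ne i}\Bigl(w_j\bigl(0,h^{ij}_{-i}\bigr)-w_j\bigl(h^{ij}\bigr)\Bigr).
\end{equation}
Thus $i$ pays for the harm that her bid does to the \emph{sample} of each rival $j$, when the other bidders before $i$ use their actual bids and those after $i$ use their samples. The rival is represented by her sample even when she comes before $i$. The reason is that \eqref{eq:neutral} concerns what $j$ could obtain by deviating, which does not depend on her actual bid. For two bidders, \eqref{eq:sample} is a sampled version of the expected externality charge.

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $n$ and $m$ and every product distribution $F$ over valuations with non-increasing marginal values and finite mean, the one-sample auction has non-negative payments, charges nothing for a zero bid, and is aftermarket-proof for $F$. In particular, the price of anarchy of the combined market is $1$ for every signaling protocol and every trade mechanism.
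\end{theorem}

The proof is in Appendix~\ref{app:main}. The seller needs no knowledge of $F$ beyond the sample, and she computes all payments with $O(n^2)$ runs of the greedy rule. By Proposition~\ref{prop:neutral}, her expected revenue in the truthful equilibrium equals that of the Vickrey auction.

\subsection{Extension: Heterogeneous Items}\label{sec:comb}

If individual payments may be negative, neutrality is easier to achieve and extends to combinatorial auctions. Let there be a finite set of items, and let valuations and bids belong to a class of monotone normalized set functions that contains $0$. Replace the greedy rule by any rule that maximizes reported welfare, and read $b_i(m)$ as the bid for the set of all items. Charge
\begin{equation}\label{eq:rebate}
P_i=w_i(b)-\bigl(W(b_{\le i},\hat v_{>i})-W(b_{<i},0,\hat v_{>i})\bigr).
\end{equation}
In expectation, and up to a term that does not depend on $b_i$, these are the fixed-order pairwise externality transfers of \citet{Saf} and \citet{CLRT}. We record what they give in the present model.

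\begin{proposition}\label{prop:comb}
For independent valuations with finite mean, the mechanism \eqref{eq:rebate} is aftermarket-proof and satisfies $P_i\le w_i(b)$. If the class consists of gross substitutes valuations, then also $\sum_iP_i\ge0$ for all bids and samples.
\end{proposition}

The proof is in Appendix~\ref{app:comb}. This mechanism is not an auction. With one item and two bidders, bidder $1$ receives $(b_1-\hat v_2)^+$ when she loses.

\section{Efficient Auctions That Charge Only the Winners}\label{sec:winner}

The payments \eqref{eq:sample} are never negative but may exceed the winning bids. The payments \eqref{eq:rebate} have the opposite defect. We now remove both defects, under the following condition on $G_{ik}(y)=\Pr[v_{ik}<y]$.

\begin{definition}
The distribution $F_i$ is \emph{ordered} if, for all $k<m$ and $0<t\le y$,
\begin{equation}\label{eq:ordered}
G_{ik}(t)\,G_{i,k+1}(y)\le G_{ik}(y)\,G_{i,k+1}(t).
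\end{equation}
\end{definition}

That is, each marginal value dominates the next in the reverse hazard rate order. For $m=1$ there is nothing to check. Two further families are ordered.
\begin{itemize}
\item \emph{Flat demand.} Let $v_{ik}=\theta\cdot\ind[k\le d]$, where $(\theta,d)$ has any joint distribution. This includes unit demand. The difference $\delta_k=G_{ik}(y)-G_{ik}(t)=\Pr[t\le\theta<y,\ d\ge k]$ is non-increasing in $k$, and $G_{ik}(t)$ is non-decreasing in $k$. Hence $G_{ik}(t)\delta_{k+1}\le\delta_kG_{i,k+1}(t)$, which is \eqref{eq:ordered}.
\item \emph{A demand curve with a private shift.} Let $v_{ik}=(\theta-c_k)^+$ for constants $c_1\le\dots\le c_m$, where $H(y)=\Pr[\theta<y]$ is log-concave. Then $G_{ik}(y)=H(y+c_k)$ for $y>0$, and \eqref{eq:ordered} follows from log-concavity.
\end{itemize}

\begin{theorem}\label{thm:winner}
Let $F$ be a product distribution over valuations with non-increasing marginal values and finite mean. Suppose that $n=2$, or that at most one $F_i$ fails to be ordered. Then there is a deterministic auction, depending on $F$, that uses the greedy rule and is aftermarket-proof for $F$. It charges a price in $[0,b_{ik}]$ for each winning pair $(i,k)$ and makes no other charge.
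\end{theorem}

\begin{example}
Let $n\ge2$ bidders have independent values for one item, uniform on $[0,1]$. For bids in $[0,1]$, with highest bid $b_{(1)}$ and second-highest bid $b_{(2)}$, charge the winner
\[
\frac{(n-1)\,b_{(1)}+b_{(2)}}{n+1}.
\]
A truthful bidder whose highest opposing bid is $y$ expects $\int_y^1\frac{2v-y}{n+1}\dd v=\frac{1-y}{n+1}$. The highest bidder faces $y=b_{(2)}$ and the others face $y=b_{(1)}$. These utilities and the price add up to $n/(n+1)=\opt$, as \eqref{eq:neutral} requires.
\end{example}

The general construction is in Appendix~\ref{app:winner}. It writes welfare as the integral over $t$ of the number of units that would sell at price $t$. For each $t$, a clock descends from infinity to $t$ and gradually replaces each bidder's prior demand by her reported demand. The resulting changes in the number of units sold are credited to the marginal bids as discounts. Because the clock descends, only winning bids are credited. The ordering condition keeps each discount between zero and the bid.

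We leave open whether, for three or more bidders with arbitrary independent priors, there is always an aftermarket-proof auction that charges each bidder at most the sum of her winning bids.

\appendix

\section{A Low-Welfare Equilibrium: Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

\paragraph{An auxiliary game.}
Let $q=1/(n-1)$. Run the auction without a secondary market, and let each bidder be \emph{active} independently with probability $q$. An active bidder has value $1$ per unit and may take any action. An inactive bidder must exit. This finite game has a mixed equilibrium. Let $\sigma_j$ be the strategy of bidder $j$ when active, and let $\nu_j=(1-q)\delta_{\out}+q\sigma_j$ be the overall distribution of her action.

Let $X_j(a)$ and $T_j(a)$ be her expected quantity and payment from action $a$ against $\nu_{-j}$, and put $u_j=\max_a(X_j(a)-T_j(a))$. Exit is available, so $u_j\ge0$. Every action in the support of $\sigma_j$ attains $u_j$. Define
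\[
\theta_j(a)=\min\{1,\ T_j(a)/X_j(a)\}\in[0,1],
\]
with $\theta_j(a)=0$ when $X_j(a)=0$. Then $\theta_jX_j=\min\{X_j,T_j\}$, and so
\begin{equation}\label{eq:rent}
\E_{a\sim\nu_j}\bigl[(1-\theta_j(a))X_j(a)\bigr]=q\,u_j .
\end{equation}

Choose the consumer $c$ to minimize $u_c$, and let
\[
Y=\sum_{j\ne c}\E_{a_{-c}\sim\nu_{-c}}\bigl[(1-\theta_j(a_j))\,x_j(\out,a_{-c})\bigr].
\]
By entry-monotonicity, replacing the consumer's action $\out$ by a draw from $\nu_c$ can only lower each term. With \eqref{eq:rent} this gives $Y\ge q\sum_{j\ne c}u_j\ge u_c$. Hence there is $\gamma\in[0,1]$ with $\gamma Y=u_c$.

\paragraph{The equilibrium on $I_c$.}
Every bidder $j$, including $c$, draws her action from $\nu_j$. After any action profile $a$, the consumer and speculator $j$ name the contract
\[
\alpha_j=\theta_j(a_j),\qquad
\beta_j=\begin{cases}1-\gamma\,(1-\theta_j(a_j))&\text{if }a_c=\out,\\ 1&\text{otherwise.}\end{cases}
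\]
Since $0\le\alpha_j\le\beta_j\le1$, play in the contract market is an equilibrium after every history.

A speculator $j$ who takes action $a$ expects
\[
\theta_j(a)X_j(a)-T_j(a)=\min\{0,\ X_j(a)-T_j(a)\}.
\]
This is never positive, and it is zero on the support of $\nu_j$. The consumer expects $\gamma Y=u_c$ from exiting. After any other action $a$ she gains nothing from resale, so she expects $X_c(a)-T_c(a)\le u_c$, with equality on the support of $\sigma_c$. All bidders are therefore best responding, and we have a PBE.

With probability at least $(1-q)^n$ everyone exits and the welfare is zero. Otherwise the welfare is at most $m$. \qed

\section{Missing Proofs for Neutral Payments}

\subsection{Proof of Proposition~\ref{prop:neutral}}\label{app:neutral}

\paragraph{Every equilibrium is efficient.}
Fix a BNE, and let $b$ be its random bid profile. Bidder $i$ can deviate by bidding $v_i$ and then taking a safe action, whatever signal she sees. Since $b_{-i}$ is independent of $v_i$, this earns at least $\E[U_i(b_{-i})]$ ex ante. Her equilibrium utility is at least as large.

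Expected welfare is the sum of the equilibrium utilities and the expected payments in the two stages. The secondary market runs no deficit, so expected welfare is at least
\[
\E\Bigl[\sum_iU_i(b_{-i})+\sum_ip_i(b)\Bigr]=\opt .
\]
Realized welfare never exceeds $W(v)$, whose mean is $\opt$. It therefore equals $W(v)$ almost surely.

\paragraph{Interim payments.}
Fix a bid $z$ of bidder $i$, apply \eqref{eq:neutral} to $b=(z,v_{-i})$, and take expectations over $v_{-i}\sim F_{-i}$. For $j\ne i$, the terms $p_j$ and $U_j$ together have expectation $\E[w_j(z,v_{-i})]$. Hence
\[
\E[p_i(z,v_{-i})]+\sum_{j\ne i}\E[w_j(z,v_{-i})]=\opt-\E[U_i(v_{-i})].
\]
The right side does not depend on $z$. Comparing with $z=0$ gives
\begin{equation}\label{eq:vcg}
\E[p_i(z,v_{-i})]=\E\Bigl[W(0,v_{-i})-\sum_{j\ne i}w_j(z,v_{-i})\Bigr],
\end{equation}
which is the expected Vickrey payment.

\paragraph{The truthful equilibrium.}
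Suppose that all bidders other than $i$ bid truthfully and then play safe. Let $i$ have valuation $v_i$, bid $z$, and act in any way afterwards. The utilities in the secondary market sum to at most $W(v)$, and each $j\ne i$ obtains at least $w_j(z,v_{-i})$. So $i$ obtains at most $W(v)-\sum_{j\ne i}w_j(z,v_{-i})$ there. Subtracting \eqref{eq:vcg}, her expected payoff is at most
\[
\E_{v_{-i}}\bigl[W(v)-W(0,v_{-i})\bigr].
\]
Bidding $v_i$ and playing safe gives her at least $\E_{v_{-i}}[w_i(v)-p_i(v)]$, which equals this bound by \eqref{eq:vcg}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Each term of \eqref{eq:sample} is non-negative by \eqref{eq:mono}, and vanishes when $b_i=0$. Also $P_i\le\sum_j\hat v_j(m)$. The sample is independent of the valuations and bids, so the expected payment rule is $p_i(b)=\E_{\hat v}[P_i]$, and it is bounded. By Proposition~\ref{prop:neutral} it remains to verify \eqref{eq:neutral}.

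Let $g^i_j(b)=\E_{\hat v}[w_j(h^{ij})]$. The definition of $h^{ij}$ and the independence of the samples give
\[
g^0_j=\E[w_j(v)],\qquad g^n_j=\E_jw_j,\qquad g^j_j=g^{j-1}_j,\qquad \E_ig^i_j=g^{i-1}_j\quad(i\ne j).
\]
We have $p_i(b)=\sum_{j\ne i}\bigl(g^i_j(0,b_{-i})-g^i_j(b)\bigr)$, and the terms $g^i_j(0,b_{-i})$ do not depend on $b_i$. Therefore
\[
p_i-\E_ip_i=\sum_{j\ne i}\bigl(g^{i-1}_j-g^i_j\bigr)=\sum_{j=1}^n\bigl(g^{i-1}_j-g^i_j\bigr).
\]
The sum over $i$ telescopes:
\[
\sum_i(p_i-\E_ip_i)=\sum_j\bigl(g^0_j-g^n_j\bigr)=\opt-\sum_j\E_jw_j .
\]
Since $U_i=\E_iw_i-\E_ip_i$, this is \eqref{eq:neutral}. \qed

\subsection{Proof of Proposition~\ref{prop:comb}}\label{app:comb}

The only property of the allocation rule used in Appendix~\ref{app:neutral} is that it maximizes reported welfare, so Proposition~\ref{prop:neutral} applies here too.

Let $S_i=W(b_{\le i},\hat v_{>i})-W(b_{<i},0,\hat v_{>i})$. Then $0\le S_i\le b_i(m)$. This gives $P_i\le w_i(b)$ and $|P_i|\le b_i(m)$, so a zero bid pays nothing. Put $s_i=\E_{\hat v}[S_i]=w_i-p_i$. Then
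\[
s_i-\E_is_i=\E_{\hat v}[W(b_{\le i},\hat v_{>i})]-\E_{\hat v}[W(b_{<i},\hat v_{\ge i})].
\]
Summing over $i$ gives $\sum_i(s_i-\E_is_i)=W(b)-\opt$, which is \eqref{eq:neutral}.

For gross substitutes valuations, the optimal welfare of a set of bidders is a submodular function of that set \citep{AM}. Hence $S_i\le W(b_{\le i},0)-W(b_{<i},0)$. Summing gives $\sum_iS_i\le W(b)$, that is, $\sum_iP_i\ge0$. \qed

\section{Charging Only the Winners: Proof of Theorem~\ref{thm:winner}}\label{app:winner}

For $t>0$, let $D_i^t(b)=|\{k:b_{ik}\ge t\}|$ and $N^t(b)=\min\{m,\sum_iD_i^t(b)\}$. Then $W(b)=\int_0^\infty N^t(b)\dd t$. We will construct jointly measurable functions $s^t_{ik}(b)$ such that, for all $t$ and $b$,
\begin{gather}
\sum_{i,k}\bigl(s^t_{ik}-\E_is^t_{ik}\bigr)(b)=N^t(b)-\E[N^t(v)],\label{eq:layer}\\
0\le s^t_{ik}(b)\le\ind[(i,k)\text{ wins}]\cdot\ind[b_{ik}\ge t].\label{eq:bounds}
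\end{gather}

These suffice. Let $s_{ik}=\int_0^\infty s^t_{ik}\dd t$, and charge each winning pair $b_{ik}-s_{ik}(b)$. By \eqref{eq:bounds} this price lies in $[0,b_{ik}]$, and $s_{ik}=0$ for all other pairs. Thus $w_i-p_i=\sum_ks_{ik}$. Integrating \eqref{eq:layer}, which is justified by \eqref{eq:bounds} and the finite means, gives $\sum_i(w_i-p_i-U_i)=W-\opt$. This is \eqref{eq:neutral}, so Proposition~\ref{prop:neutral} applies.

From now on fix $t>0$ and $b$.

\subsection{From the Prior to the Bids}

For $y\ge t$ define
\[
r_{ik}(y)=\begin{cases}G_{ik}(t)/G_{ik}(y)&\text{if }G_{ik}(t)>0,\\ \ind[y=t]&\text{if }G_{ik}(t)=0,\end{cases}
\qquad\qquad
\phi_{ik}(y)=r_{ik}(y)\,\ind[b_{ik}<y].
\]
The function $r_{ik}$ takes values in $[0,1]$, is non-increasing, and is left-continuous on $(t,\infty)$. In both cases $r_{ik}(t)=1$ and $r_{ik}(y)G_{ik}(y)=G_{ik}(t)$. We write $\phi_i=(\phi_{i1},\dots,\phi_{im})$, and $\phi_i(y+)$ for its limit from the right.

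For $z\ge0$, the function $y\mapsto r_{ik}(y)\ind[z\ge y]$ is non-increasing and left-continuous, and it vanishes at infinity. It therefore defines a measure $\rho^z_{ik}$ on $[t,\infty)$ by
\[
\rho^z_{ik}([y,\infty))=r_{ik}(y)\,\ind[z\ge y].
\]
This measure is concentrated on $[t,z]$ and has total mass $\ind[z\ge t]$. Its average $\bar\rho_{ik}=\E[\rho_{ik}^{v_{ik}}]$ satisfies
\[
\bar\rho_{ik}([y,\infty))=r_{ik}(y)\bigl(1-G_{ik}(y)\bigr)=r_{ik}(y)-G_{ik}(t).
\]
With the signed measure $\mu_{ik}=\bar\rho_{ik}-\rho^{b_{ik}}_{ik}$, we obtain
\begin{equation}\label{eq:path}
\phi_{ik}(y)=G_{ik}(t)+\mu_{ik}([y,\infty)).
\end{equation}
So as $y$ descends, $\phi_{ik}$ moves from $\phi_{ik}(\infty)=\Pr[D^t_i(v)<k]$ to $\phi_{ik}(t)=\ind[D^t_i(b)<k]$.

For a vector $f\in\mathbb R^m$, set $f_0=0$ and $f_{m+1}=1$, and let $\lambda(f;d)=f_{d+1}-f_d$ for $d=0,\dots,m$. These weights sum to $1$. They form a probability distribution when $0\le f_1\le\dots\le f_m\le1$. For $n$ vectors $f^1,\dots,f^n$, define
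\[
L(f^1,\dots,f^n)=\sum_{d\in\{0,\dots,m\}^n}\Bigl(m-\sum_jd_j\Bigr)^{+}\prod_j\lambda(f^j;d_j).
\]
The function $L$ is affine in each of its $n$ arguments. At the two ends of the path,
\begin{equation}\label{eq:ends}
L(\phi(t))=m-N^t(b),\qquad L(\phi(\infty))=m-\E[N^t(v)],
\end{equation}
where the second equality uses independence across bidders.

The coordinate $f^i_k$ appears with a plus sign in $\lambda(f^i;k-1)$ and with a minus sign in $\lambda(f^i;k)$. Hence
\begin{equation}\label{eq:partial}
\frac{\partial L}{\partial f^i_k}=\sum_{d_{-i}}\ind\Bigl[\sum_{j\ne i}d_j\le m-k\Bigr]\prod_{j\ne i}\lambda(f^j;d_j).
\end{equation}
Let $Q_{ik}(y)$ be the value of \eqref{eq:partial} at $f^j=\phi_j(y)$ for $j<i$ and $f^j=\phi_j(y+)$ for $j>i$. It is bounded and does not depend on $b_i$. We define
\begin{equation}\label{eq:discount}
s^t_{ik}(b)=\int Q_{ik}(y)\,\rho^{b_{ik}}_{ik}(\mathrm dy).
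\end{equation}
The integrand and the tail function of the measure are jointly measurable in $(t,b,y)$, so $s^t_{ik}(b)$ is jointly measurable in $(t,b)$.

\subsection{The Accounting Identity}

\begin{lemma}
The functions \eqref{eq:discount} satisfy \eqref{eq:layer}.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:chain}
L(\phi(t))-L(\phi(\infty))=\sum_{i,k}\int Q_{ik}(y)\,\mu_{ik}(\mathrm dy).
\end{equation}
This holds for any function that is affine in each of its $n$ vector arguments, with $Q_{ik}$ defined from its partial derivatives as above. By linearity it is enough to check a monomial $\prod_{j\in S}f^j_{k_j}$.

Extend each $\mu_{jk_j}$ to $[t,\infty]$ by placing mass $G_{jk_j}(t)$ at $\infty$. By \eqref{eq:path}, the sets $[y,\infty]$ and $(y,\infty]$ then have masses $\phi_{jk_j}(y)$ and $\phi_{jk_j}(y+)$. The left side of \eqref{eq:chain} is the product measure of $[t,\infty]^S$ with the point $(\infty,\dots,\infty)$ removed. Partition this set according to the largest index $i$ at which the smallest coordinate occurs. If that coordinate equals $y$, then the coordinates $j<i$ range over $[y,\infty]$ and the coordinates $j>i$ range over $(y,\infty]$. By Fubini's theorem, part $i$ has measure
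\[
\int\prod_{j\in S,\,j<i}\phi_{jk_j}(y)\prod_{j\in S,\,j>i}\phi_{jk_j}(y+)\ \mu_{ik_i}(\mathrm dy).
\]
Summing over $i\in S$ proves \eqref{eq:chain}.

Since $Q_{ik}$ does not depend on $b_i$, we have $\int Q_{ik}\dd\bar\rho_{ik}=\E_is^t_{ik}$. The right side of \eqref{eq:chain} is therefore $\sum_{i,k}(\E_is^t_{ik}-s^t_{ik})$. By \eqref{eq:ends}, the left side is $\E[N^t(v)]-N^t(b)$.
\end{proof}

\subsection{Bounds on the Prices}

\begin{lemma}
If $n=2$, or if at most one $F_j$ is not ordered, then the functions \eqref{eq:discount} satisfy \eqref{eq:bounds}.
\end{lemma}

\begin{proof}
The measure $\rho^{b_{ik}}_{ik}$ is non-negative, has mass $\ind[b_{ik}\ge t]$, and is concentrated on $[t,b_{ik}]$. So it suffices to show that $0\le Q_{ik}\le1$, and that $Q_{ik}$ vanishes on $[t,b_{ik}]$ when $(i,k)$ loses.

\emph{The range of $Q_{ik}$.} Suppose that $F_j$ is ordered. Then $r_{j\ell}(y)\le r_{j,\ell+1}(y)$ for $\ell<m$. If $G_{j\ell}(t)>0$, then $G_{j,\ell+1}(t)>0$ too, and this is \eqref{eq:ordered}. If $G_{j\ell}(t)=0$, both sides equal $1$ at $y=t$, and the left side is $0$ for $y>t$. The indicator $\ind[b_{j\ell}<y]$ is also non-decreasing in $\ell$. Thus $\phi_j(y)$ and its limit $\phi_j(y+)$ are non-decreasing vectors in $[0,1]^m$, and their weights $\lambda$ are probability distributions.

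By hypothesis, at most one bidder other than $i$ is not ordered. If there is none, \eqref{eq:partial} is a probability. If there is one, call her $o$ and carry out the sum over $d_o$ first. For fixed values of the other $d_j$, put $K=m-k-\sum_{j\ne i,o}d_j\le m-1$. The inner sum $\sum_{d_o\le K}\lambda(f^o;d_o)$ equals $0$ if $K<0$, and equals $f^o_{K+1}\in[0,1]$ otherwise. The remaining sum averages these numbers under a probability distribution. In both cases $0\le Q_{ik}(y)\le1$.

\emph{Losing pairs.} Suppose that $b_{ik}\ge t$ and that $(i,k)$ loses. For $j\ne i$, let $c_j$ be the number of pairs of bidder $j$ that are ranked ahead of $(i,k)$:
\[
c_j=|\{\ell:b_{j\ell}\ge b_{ik}\}|\quad(j<i),\qquad c_j=|\{\ell:b_{j\ell}>b_{ik}\}|\quad(j>i).
\]
At least $m$ pairs are ranked ahead of $(i,k)$, and exactly $k-1$ of them belong to $i$. So $\sum_{j\ne i}c_j\ge m-k+1$.

Let $y\in[t,b_{ik}]$ and $\ell\le c_j$. If $j<i$, then $b_{j\ell}\ge y$ and $\phi_{j\ell}(y)=0$. If $j>i$, then $b_{j\ell}>y$ and $\phi_{j\ell}(y+)=0$. In the sum defining $Q_{ik}(y)$, therefore, $\lambda(f^j;d_j)=0$ whenever $d_j<c_j$. Every remaining term has $\sum_{j\ne i}d_j\ge m-k+1$, so its indicator is zero. Hence $Q_{ik}(y)=0$.
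\end{proof}

The two lemmas establish \eqref{eq:layer} and \eqref{eq:bounds}, which completes the proof of Theorem~\ref{thm:winner}.

\end{document}
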